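# Minimax-optimal semi-supervised PAC-Bayes bounds for stochastic classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** Unlabeled data can sharpen PAC-Bayes bounds, because part of the risk of a stochastic classifier does not involve the labels. The established approach splits the risk into joint error and disagreement. It pays for the divergence KL twice, and its radius is of order $m^{-1/2}$ in the number $m$ of labels unless the joint error vanishes. In this paper, we replace the split by an estimate built from sequential label forecasts. The resulting bound is two-sided and holds for all posteriors. For joint error $e$, it lowers the leading labeled term from $\sqrt{4e\,\mathrm{KL}/m}$ to $\sqrt{2e\,\mathrm{KL}/m}$. We prove that this constant is optimal and that the earlier statistic does not attain it. If all but a fraction $\varepsilon$ of the labeled examples have margin at least $\gamma$, and there are $N$ inputs in total, the error has order $\sqrt{\mathrm{KL}/N}+\sqrt{\varepsilon\,\mathrm{KL}/m}+\mathrm{KL}/(\gamma m)$. A lower bound for all estimators determines the minimax rate with no logarithmic gap. In particular, the rate $1/m$ is possible even when the risk and the joint error stay constant.

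**Keywords** PAC-Bayes generalization bound · Semi-supervised learning · Minimax rate · Stochastic feature mapping

## 1 Introduction

A stochastic (Gibbs) classifier predicts with a rule drawn from a posterior $Q$. Its risk equals $e+d/2$, where $e$ is the probability that two independent draws both err and $d$ is the probability that they disagree (Lacasse et al. 2006). Only $e$ requires labels.

Li et al. (2015, Theorem 3) turned this identity into a semi-supervised bound. Put

$$\omega(v,c)=c+\sqrt{c^2+2vc}\le\sqrt{2vc}+2c,\qquad\text{so that}\qquad v+\omega(v,c)=\inf_{\lambda>1/2}\frac{v+\lambda c}{1-\frac1{2\lambda}}.$$

With $m$ labeled examples among $N$ inputs, and leaving aside a term for hidden variables, their bound reads

$$R_D\le e_S+\tfrac12d_S+\omega\Big(e_S,\frac{2\mathrm{KL}+\ln\frac{m+1}\delta}{m}\Big)+\tfrac12\,\omega\Big(d_S,\frac{2\mathrm{KL}+\ln\frac{N+1}\delta}{N}\Big).\tag{1}$$

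We call the amount added to the risk estimate the *radius* of a bound. When KL dominates the logarithms, the leading part of the radius in (1) is

$$\sqrt{4e_S\mathrm{KL}/m}+\sqrt{d_S\mathrm{KL}/N}.$$

In this paper, we ask how small the radius can be made. Our contributions are the following.

(1) We prove a bound in which the labeled data enter the radius through the Brier score of an arbitrary online forecaster (Theorem 1).

(2) For one forecaster, depending only on the prior, the leading part of the radius is at most $\sqrt{2e_S\mathrm{KL}/m+d_S\mathrm{KL}/N}$. The same forecaster gives a faster rate when the posterior has large margins (Theorem 2).

(3) We show that the labeled constant and the margin rate are minimax optimal, and that $e_S+d_S/2$ is strictly suboptimal (Theorem 3).

(4) We extend the bound to hidden variables drawn conditionally on the input. Their cost is of a different order from that of input-independent hidden variables (Proposition 2).

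Section 2 reviews related works. Section 3 constructs the estimate and Sect. 4 states the bounds. Section 5 treats optimality, Sect. 6 treats learning and hidden variables, and Sect. 7 concludes. Table 1 collects the notation.

**Table 1** Notation

| Obj. | Description | Obj. | Description |
|---|---|---|---|
| $m$ | Number of labeled examples | $N$ | Number of all inputs |
| $\pi$ | $m/N$ | $P,\ Q$ | Prior, posterior |
| $\mathrm{KL}$ | $\mathrm{KL}(Q\Vert P)$ | $C$ | $\mathrm{KL}+\ln(7\sqrt m/\delta)$ |
| $R_D,\ \hat R$ | True risk, its estimate | $V$ | Brier score of the forecaster |
| $e_S,\ d_S$ | Empirical joint error, disagreement | $\varepsilon_\gamma$ | Empirical margin error |

## 2 Related works

### 2.1 PAC-Bayes generalization bounds

The classical supervised bounds are due to McAllester (1999), Seeger (2002) and Maurer (2004). Seldin et al. (2012) extended them to martingales. Mhammedi et al. (2019) reduced the variance by comparing with online estimators, and Wu et al. (2024) did so by recursive prior updates. The first of these two ideas is the closest PAC-Bayes precursor of ours. By Theorem 3 with $N=m$, every method that uses only labeled data has worst-case uniform error of order at least $\sqrt{\mathrm{KL}/m}$, even with perfect margins.

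Joint error and disagreement were developed further for majority votes by Germain et al. (2015), Masegosa et al. (2020) and Wu et al. (2021). For general posteriors these works pass to pairs of classifiers, and so pay $2\mathrm{KL}$ as in (1).

Kääriäinen (2005) and Bazinet et al. (2026) bound a risk by the risk of a surrogate plus a disagreement measured without labels. The slack of that triangle inequality can be twice the surrogate's error, however large the samples are. In our bound this error is multiplied by $C/m$ and placed under a square root.

### 2.2 Imputed labels and online forecasts

Imputing labels and correcting the bias on labeled data is the principle of augmented inverse probability weighting (Robins et al. 1994) and prediction-powered inference (Angelopoulos et al. 2023). Sequential versions appear in Zrnic and Candès (2024) and Zhang et al. (2026). Schmutz et al. (2023) give a Rademacher bound for a debiased semi-supervised risk. Our estimate belongs to this family.

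Our forecaster is also assembled from known tools: exponentiated gradient (Kivinen and Warmuth 1997), mistake-driven multiplicative updates (Littlestone 1988), the conversion of mistake-bounded learners to noisy data (Cesa-Bianchi et al. 1996; Auer and Long 1999), and aggregation (Vovk 1990). To our knowledge, the resulting PAC-Bayes bounds and the matching lower bounds are new.

## 3 Risk estimate from sequential label forecasts

The *problem* of this section is to estimate the risk so that only the unpredictable part of the labels is averaged over the small sample. Our *method* is to forecast each label from its predecessors.

### 3.1 Formulation

Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$. We observe independent examples $(x_i,y_i)\sim D$ for $i\le m$, and further independent inputs $x_{m+1},\dots,x_N$ from the same marginal.

Let $\mathcal F$ be a jointly measurable family of functions $f:\mathcal X\to[-1,1]$, with a prior $P$ fixed before seeing the data. A value inside the interval represents the mean of a random $\pm1$ prediction. For a posterior $Q$, put

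$$M_Q(x)=\mathrm E_{f\sim Q}f(x),\qquad W_Q(x,y)=\frac{1-yM_Q(x)}2,\qquad R_D(Q)=\mathrm E_DW_Q,$$

$$e_S(Q)=\frac1m\sum_{i\le m}W_Q(x_i,y_i)^2,\qquad d_S(Q)=\frac1N\sum_{t\le N}\frac{1-M_Q(x_t)^2}2,$$

$$\varepsilon_\gamma(Q)=\frac1m\,\#\{i\le m:\ y_iM_Q(x_i)<\gamma\}.$$

The population versions of $e_S,d_S$ are $e_D,d_D$. We identify $f$ with the point mass at $f$.

The bound of Li et al. (2015) also involves a hidden variable $h$, drawn independently of the input. This case is covered by treating $(f,h)$ as the classifier. Our KL is then $\mathrm{KL}_f+\mathrm{KL}_h$, whereas their complexity is at least $2\mathrm{KL}_f+\mathrm{KL}_h$. Their joint error shares $h$ between the two draws, so by Jensen's inequality it is at least $e_S$.

### 3.2 The estimate

A *forecaster* produces measurable functions $g_i:\mathcal X\to[-1,1]$, where $g_i$ depends only on the first $i-1$ labeled examples. Its average and its Brier score are

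$$\bar g=\frac1m\sum_{i\le m}g_i,\qquad V=\frac1m\sum_{i\le m}\frac{(y_i-g_i(x_i))^2}4.$$

Define

$$\hat R(Q)=\frac1N\sum_{i\le m}W_Q(x_i,y_i)+\frac1N\sum_{t>m}\frac{1-\bar g(x_t)M_Q(x_t)}2+\Big(\frac1m-\frac1N\Big)\sum_{i\le m}\frac{(g_i(x_i)-y_i)M_Q(x_i)}2$$

and

$$v(Q)=\pi R_D(Q)+(1-\pi)V\in[0,1].$$

**Lemma 1** *Let $0<s<2$, $a=s-s^2/2$, $b=s^2/2$ and $\theta\in\{a,-a\}$. For any forecaster and any $f\in\mathcal F$,*

$$\mathrm E\exp\Big\{m\big[\theta(\hat R(f)-R_D(f))-b\,v(f)\big]\Big\}\le1.$$

**Lemma 2** *There is a forecaster, depending only on $P$, such that for every labeled sample, every $Q$ and all $\delta,\gamma\in(0,1]$,*

$$V\le e_S(Q)+\sqrt{\frac{2e_S(Q)C}m}+\frac Cm,\tag{2}$$

$$V\le5\varepsilon_\gamma(Q)+\frac{13\,\mathrm{KL}+1}{\gamma^2m}.\tag{3}$$

All proofs are given in the Appendix.

## 4 Generalization bounds for the stochastic classifier

We first give the bound for an arbitrary forecaster. Throughout, the supremum of an empty set of errors is zero.

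**Theorem 1** *For any distribution $D$, any prior $P$, any forecaster and any $\delta\in(0,1]$, with probability at least $1-\delta$, every posterior $Q$ satisfies*

$$|R_D(Q)-\hat R(Q)|\le\omega\big(v(Q),\,C/m\big).\tag{4}$$

*Moreover, for any constants $K,\bar v\ge0$,*

$$\mathrm E\sup_{Q:\ \mathrm{KL}\le K,\ v(Q)\le\bar v}|R_D(Q)-\hat R(Q)|\le\omega\Big(\bar v,\frac{K+\ln3}m\Big).\tag{5}$$

The true risk can be eliminated from the right side of (4). With $\hat v=\pi\max\{\hat R(Q),0\}+(1-\pi)V$, inequality (4) implies the empirical bound

$$|R_D(Q)-\hat R(Q)|\le\sqrt{2\hat vC/m}+2(1+\pi)C/m.\tag{6}$$

Lemma 2 now gives bounds in terms of the posterior alone.

**Theorem 2** *Use the forecaster of Lemma 2. For any $D$, any $P$ and any $\delta\in(0,1/2)$, with probability at least $1-2\delta$, every posterior $Q$ and every $\gamma\in(0,1]$ satisfy both*

$$|R_D(Q)-\hat R(Q)|\le\sqrt{\frac{2e_S(Q)\,C}m+\frac{d_S(Q)\,C}N}+\frac{5C}m\tag{7}$$

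*and*

$$|R_D(Q)-\hat R(Q)|\le\sqrt{\frac{2C}N}+\sqrt{\frac{10\,\varepsilon_\gamma(Q)\,C}m}+\frac{8C}{\gamma m}.\tag{8}$$

The comparison with (1) also holds beyond leading order. Replacing both numerators in (1) by $2C$ changes only their logarithmic terms, and gives the radius $w_0$ below.

**Proposition 1** *Use the forecaster of Lemma 2. Let $e\ge e_S(Q)$, $d\ge0$ and $w_0=\omega(e,2C/m)+\frac12\omega(d,2C/N)$. Whenever $R_D(Q)\le e+d/2+w_0$, the radius in (4) is at most $w_0$.*

*Remarks* Inequality (7) halves the divergence in the labeled term and merges two square roots into one. The sharper binary-kl form of (1) has leading labeled term $\sqrt{4e_S(1-e_S)\mathrm{KL}/m}$. This is still larger than ours for $0<e_S<1/2$.

Inequality (8) changes the rate. Suppose $N\ge m^2$, and on every labeled example between 20% and 40% of the posterior mass errs. Then $\varepsilon_{0.2}=0$, so (8) has radius $O(C/m)$. Since $e_S\ge0.04$, the radius of (1) is at least $0.4\sqrt{\mathrm{KL}/m}$.

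These statements compare radii. The two bounds have different centers, so we do not claim that their upper endpoints are ordered on every sample.

## 5 Optimality of the bounds

The *problem* of this section is whether another use of the data could do better. Let $\mathcal Q$ be a family of posteriors specified by empirical conditions, and define

$$\mathfrak M(\mathcal Q)=\sup_{\mathcal X,\mathcal F,P}\ \inf_T\ \sup_D\ \mathrm E\sup_{Q\in\mathcal Q}|T(Q)-R_D(Q)|.$$

Here $T(Q)$ may be any function of $Q$, $P$ and both samples. In particular, $T$ may be any computable generalization bound.

**Theorem 3**

*(a) Let $1\le K\le m\le N$, $0<\gamma\le1/2$ and $0\le\varepsilon\le1$. For $\mathcal Q=\{Q:\mathrm{KL}\le K,\ \varepsilon_\gamma(Q)\le\varepsilon\}$, up to universal constant factors,*

$$\mathfrak M(\mathcal Q)\asymp\sqrt{\frac Km\,\min\Big\{1,\ \frac mN+\varepsilon+\frac K{\gamma^2m}\Big\}}.$$

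*(b) Fix $K>0$ and $0<e\le1/4$, and let $m\to\infty$ with $N/m\to\infty$. For $\mathcal Q=\{Q:\mathrm{KL}\le K,\ e_S(Q)\le e\}$,*

$$\sqrt{2eK}\le\liminf\sqrt m\,\mathfrak M(\mathcal Q)\le\limsup\sqrt m\,\mathfrak M(\mathcal Q)\le\sqrt{2e(K+\ln3)}.$$

*(c) In the setting of (b), there are $\mathcal F,P,D$ for which*

$$\liminf\sqrt m\ \mathrm E\sup_{Q\in\mathcal Q}\big|e_S(Q)+\tfrac12d_S(Q)-R_D(Q)\big|\ge(1-o_K(1))\sqrt{2\big(\tfrac43e-e^2\big)K},$$

*where $o_K(1)\to0$ as $K\to\infty$ with $e$ fixed.*

*The estimate $\hat R$ with the forecaster of Lemma 2 attains the upper bounds in (a) and (b), without knowing $K,\gamma,\varepsilon$ or $e$. All lower bounds use $\pm1$-valued classifiers.*

*Remarks* For $e\le1/4$ we have $\frac43e-e^2>e$. Thus, for large $K$, no sharper analysis of the statistic in (1) can reach the optimal constant.

## 6 Learning and inference

### 6.1 Minimizing the bound

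Let $0<s<2/(1+\pi)$, with $a,b$ as in Lemma 1. Inequality (4) implies

$$R_D(Q)\le\frac{a\hat R(Q)+b(1-\pi)V+C/m}{a-b\pi}.$$

Since $\hat R$ is linear in $Q$, the right side is convex in $Q$. Its minimizer is $dQ\propto\exp(-am\hat R(f))\,dP$.

The forecaster of Lemma 2 is not computationally efficient in general. However, Theorem 1 accepts any online learner, including a sequentially fitted generative model, and its score $V$ is observed.

### 6.2 Input-dependent hidden variables

The classification algorithm of Li et al. (2015) draws $h$ from a learned kernel $q(\cdot\mid x)$. We now treat this case.

Let classifiers have the form $f(x,h)\in\{\pm1\}$. Write $M_{Q,q}(x)$ and $R_D(Q,q)$ for the mean prediction and the risk when $f\sim Q$ and $h\sim q(\cdot\mid x)$. Fix a reference kernel $q_0$, and compute $\hat R(Q)$ and $v(Q)$ for the $q_0$-averaged classifiers. Put

$$\rho(q)=\mathrm E_x\mathrm{KL}\big(q(\cdot\mid x)\,\Vert\,q_0(\cdot\mid x)\big),\qquad\hat R(Q,q)=\hat R(Q)+\tfrac12\mathrm E_x\big[\bar g\,(M_{Q,q_0}-M_{Q,q})\big].$$

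Both expectations involve only the input marginal, which we take as known in this subsection.

**Proposition 2** *With probability at least $1-2\delta$, all $Q$ and $q$ satisfy*

$$|R_D(Q,q)-\hat R(Q,q)|\le\omega\big(v(Q),C/m\big)+2\sqrt{\rho(q)\Big(V+\frac{\ln(1/\delta)}m\Big)}.$$

*Conversely, let $0<r\le\varepsilon\le1$ and let $m$ be arbitrary. There is a family of problems with one classifier, a known marginal and a forecaster with $\mathrm EV=\varepsilon/4$, on which every estimator has worst-case expected uniform error at least $\sqrt{r\varepsilon}/16$ over $\{q:\rho(q)\le r\}$.*

Hence the cost $\rho(q)/m$, which is valid for input-independent hidden variables, does not extend to arbitrary input-dependent ones.

## 7 Conclusions

Replacing the joint error by the score of a label forecaster improves the semi-supervised PAC-Bayes bound in both its constant and its rate. One estimate attains the minimax margin rate for every number of unlabeled examples. It also attains the optimal leading constant when unlabeled data are plentiful and the divergence is large. The lower bounds are worst-case over priors, so particular priors may allow more. An efficient forecaster satisfying (3), and the exact constant for bounded $N/m$, are left open.

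## Appendix

We repeatedly use the change of measure inequality $\mathrm E_Q\varphi\le\mathrm{KL}+\ln\mathrm E_P\exp(\varphi)$. We also use that $\omega(v,c)$ is the positive root of $w^2=2c(w+v)$. The symbol $\mathrm E_{t-1}$ denotes expectation given the first $t-1$ observations, with the labeled ones listed first.

### Proof of Lemma 1

First, let $0\le\beta\le|\xi|\le1$ and $z=\theta\xi-b\beta$. Then $-s|\xi|\le z\le a|\xi|$. If $z\le0$, we have $\exp(z)-1-z\le z^2/2\le b\xi^2$. If $z>0$, the power series gives

$$\exp(z)-1-z\le\xi^2(\exp(a)-1-a)\le b\xi^2,$$

because $a\le\ln(1+s)$. In both cases,

$$\exp(z)\le1+\theta\xi+b(\xi^2-\beta).\tag{9}$$

Second, we define the increments, with all functions evaluated at $x_t$. For $t\le m$, put $u_t=|y_t-g_t|/2$ and

$$\xi_t=\pi\frac{1-y_tf}2+(1-\pi)\frac{(g_t-y_t)f}2,\qquad\beta_t=(1-\pi)u_t^2,\qquad\zeta_t=\pi(1-\pi)\frac{1-g_t^2}4.$$

For $t>m$, put

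$$\xi_t=\pi\frac{1-\bar gf}2,\qquad\beta_t=0,\qquad\zeta_t=-\pi^2\frac{1-\bar g^2}4.$$

Suppose $f(x_t)=\pm1$. For $t\le m$, the increment $\xi_t$ is either $-(1-\pi)u_t$ or $\pi+(1-\pi)u_t$, and $u_t(1-u_t)=(1-g_t^2)/4$. Substitution shows that, for every $t\le N$,

$$0\le\beta_t\le|\xi_t|\le1,\qquad\xi_t^2=\pi\xi_t+\beta_t+\zeta_t.$$

With $z_t=\theta\xi_t-b\beta_t$, inequality (9) becomes

$$\exp(z_t)\le1+(\theta+b\pi)\xi_t+b\zeta_t.$$

The left side is convex in $f(x_t)$ and the right side is affine. The inequality therefore holds for all $f(x_t)\in[-1,1]$.

Third, let $\mu_t=\mathrm E_{t-1}[(\theta+b\pi)\xi_t+b\zeta_t]$. Then $\mathrm E_{t-1}\exp(z_t)\le\exp(\mu_t)$, so $\mathrm E\exp\sum_t(z_t-\mu_t)\le1$. Let $\mathrm E_D$ integrate a fresh example with the forecasts held fixed. Since $(N-m)\pi=m(1-\pi)$,

$$\sum_t\mathrm E_{t-1}\xi_t=m\pi R_D(f)+m(1-\pi)\,\mathrm E_D\Big[\frac{(\bar g-y)f}2+\frac{1-\bar gf}2\Big]=mR_D(f),$$

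$$\sum_t\mathrm E_{t-1}\zeta_t=\frac{m\pi(1-\pi)}4\,\mathrm E_D\Big[\bar g^2-\frac1m\sum_ig_i^2\Big]\le0.$$

Also $\sum_tz_t=m\theta\hat R(f)-mb(1-\pi)V$. Hence

$$\sum_t(z_t-\mu_t)\ge m\big[\theta(\hat R(f)-R_D(f))-b\,v(f)\big],$$

which proves the lemma. ∎

### Proof of Lemma 2

We use the following guarantee of the aggregating algorithm (Vovk 1990). Given countably many forecasters with prior weights $w_k$ summing to one, there is a forecaster whose cumulative loss $\sum_i(y_i-g_i(x_i))^2/4$ exceeds that of forecaster $k$ by at most $\frac12\ln(1/w_k)$, for every $k$ and every sequence.

We aggregate two families indexed by $j\ge1$, giving each member the weight $1/(2j(j+1))$.

*First family.* Let $\eta=1/(j+1)$ and $Q_1=P$. Predict $g_i=M_{Q_i}$, set $u_i=W_{Q_i}(x_i,y_i)$, and update

$$dQ_{i+1}\propto\exp\big(-4\eta u_iW_f(x_i,y_i)\big)\,dQ_i.$$

The cumulative loss is $L=\sum_iu_i^2$. By Hoeffding's lemma, the logarithm of the $i$-th normalizer is at most $-(4\eta-2\eta^2)u_i^2$. Write $E=me_S(Q)$. Summing and changing measure gives

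$$(4\eta-2\eta^2)L\le4\eta\sum_iu_iW_Q(x_i,y_i)+\mathrm{KL}\le2\eta(1-\eta)L+\frac{2\eta E}{1-\eta}+\mathrm{KL}.$$

Thus $L\le E+E/j+(j+1)\mathrm{KL}/2$.

For $j=\max\{1,\lceil\sqrt{2E/C}\rceil\}$, this is at most $E+\sqrt{2EC}+\mathrm{KL}$. Since $C\ge1$ and $E\le m$, the aggregation cost is at most $\ln(\sqrt2(j+1))\le\ln(5\sqrt m)\le C-\mathrm{KL}$. This proves (2).

*Second family.* Let $\eta=2^{-j}$. A list $I$ of past rounds defines

$$dP_I\propto\exp\Big(\eta\sum_{i\in I}y_if(x_i)\Big)\,dP$$

and votes $\operatorname{sign}M_{P_I}(x)$. The forecaster keeps a weighted collection of lists and predicts their weighted majority. All ties go to $+1$. It starts with the empty list, of weight one.

The collection changes only when the majority errs. Each erring list is then replaced by two copies, each with a quarter of its weight. The current round is appended to one of the copies. Erring lists carry at least half of the weight, so after $L$ mistakes the total weight is at most $(3/4)^L$. The cumulative loss equals $L$.

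Choose $j$ with $\gamma/2\le\eta\le\gamma$. Follow one line of descent, taking the extended copy at a split exactly when $y_iM_Q(x_i)\ge\gamma$. Let $I$ be its final list. Each round of $I$ was appended when the current list erred. By Hoeffding's lemma, each such round raised the log-normalizer by at most $\eta^2/2$. Changing measure gives

$$\eta\gamma|I|-\mathrm{KL}\le\eta^2|I|/2,\qquad\text{so}\qquad|I|\le\frac{8\,\mathrm{KL}}{3\gamma^2}.$$

This line splits at most $m\varepsilon_\gamma(Q)+|I|$ times. Comparing its weight with the total weight yields

$$L\le\frac{\ln4}{\ln(4/3)}\Big(m\varepsilon_\gamma(Q)+\frac{8\,\mathrm{KL}}{3\gamma^2}\Big)\le5m\varepsilon_\gamma(Q)+\frac{13\,\mathrm{KL}}{\gamma^2}.$$

The aggregation cost is at most $j\le2^{j-1}\le1/\gamma$. This proves (3). ∎

### Proof of Theorem 1

Put $\Delta(Q)=|R_D(Q)-\hat R(Q)|$ and, for $0\le s\le2$,

$$H_Q(s)=m\big[(s-s^2/2)\Delta(Q)-s^2v(Q)/2\big].$$

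Lemma 1 gives $\mathrm E\exp H_f(s)\le2$. Convexity gives $H_Q(s)\le\mathrm E_{f\sim Q}H_f(s)$.

The quadratic $H_Q$ has maximum $H_Q^*=m\Delta^2/(2(\Delta+v))$, attained at $s^*=\Delta/(\Delta+v)\le1$, with $0/0=0$. Since $\hat R\in[-1,2]$, we have $\Delta+v\le3$. Therefore

$$\int_0^2\exp H_f(s)\,ds\ge\exp(H_f^*)\int_0^{1/\sqrt m}\exp(-3mt^2/2)\,dt\ge\frac{\exp(H_f^*-1/2)}{\sqrt m},$$

where the last step is Jensen's inequality. It follows that $\mathrm E\exp H_f^*\le4\exp(1/2)\sqrt m\le7\sqrt m$.

By Markov's inequality, $\mathrm E_P\exp H_f^*\le7\sqrt m/\delta$ with probability at least $1-\delta$. On this event, $H_Q^*\le\mathrm E_QH_f^*\le C$ for all $Q$. Equivalently, $\Delta^2\le2(C/m)(\Delta+v)$, which is (4). Substituting $v\le\hat v+\pi\Delta$ and solving for $\Delta$ gives (6).

For (5), fix $s\in(0,2)$ and let $Z=\ln(1+\mathrm E_P\exp H_f(s))$. Then $Z\ge0$, $\mathrm EZ\le\ln3$, and $H_Q(s)\le\mathrm{KL}+Z$ for all $Q$. The supremum in (5) is thus at most $(b\bar v+(K+Z)/m)/a$. Take expectations and then the infimum over $s$. ∎

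### Proof of Theorem 2

Write $c=C/m$, $e=e_S(Q)$, $d=d_S(Q)$ and $\kappa=e+\pi d/2$.

On the event of Theorem 1, inequality (3) gives $v\le\pi+5\varepsilon_\gamma+13c/\gamma^2$. Then (8) follows from $\omega(v,c)\le\sqrt{2vc}+2c$ and $\sqrt{26}+2<8$.

For (7), recall that the mean $\hat p$ of $n$ i.i.d. variables in $[0,1]$ with expectation $p$ satisfies $\mathrm E\exp(n\,\mathrm{kl}(\hat p\Vert p))\le n+1$, where kl is the binary relative entropy (Seeger 2002; Maurer 2004). For $n\ge m$, Jensen's inequality then gives

$$\mathrm E\exp(m\,\mathrm{kl}(\hat p\Vert p))\le(n+1)^{m/n}\le m+1.$$

Apply this to $W_{f_1}W_{f_2}$ with $n=m$, and to $(1-f_1f_2)/2$ with $n=N$. Use Markov's inequality at level $\delta/2$ for each, and change measure from $P\otimes P$ to $Q\otimes Q$. With probability at least $1-\delta$, both $\mathrm{kl}(e\Vert e_D)$ and $\mathrm{kl}(d\Vert d_D)$ are at most $2c$, for all $Q$. Since $\mathrm{kl}(q\Vert p)\ge(p-q)^2/(2p)$ for $p>q$,

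$$R_D=e_D+\tfrac12d_D\le e+\tfrac12d+2\sqrt{ec}+\sqrt{dc}+6c.$$

Combining this with (2) and the Cauchy–Schwarz inequality gives

$$v\le\kappa+2\sqrt{ec}+\sqrt{\pi dc}+6c\le\kappa+\sqrt{6\kappa c}+6c\le(\sqrt\kappa+\sqrt{6c})^2.$$

Hence $\omega(v,c)\le\sqrt{2\kappa c}+(1+\sqrt{13})c$, which proves (7). ∎

### Proof of Proposition 1

Let $c=C/m$ and $\kappa=e+\pi d/2$. By (2), $V\le e+w_0$. Together with the hypothesis, this gives $v\le\kappa+w_0$. Moreover,

$$w_0\ge2c+\sqrt{4c^2+4ec}+\sqrt{\pi dc}\ge2c+\sqrt{4c^2+2c\kappa}.$$

Thus $w_0^2\ge4cw_0+2c\kappa\ge2c(w_0+v)$, that is, $w_0\ge\omega(v,c)$. ∎

### An inequality for the lower bounds

The next lemma is a form of Assouad's argument that allows $\mathcal Q$ to depend on the sample.

**Lemma 3** *Consider distributions indexed by $\sigma\in\{\pm1\}^J$, with risks $R_\sigma$. Each of $n$ independent observations falls in cell $j\in\{1,\dots,J\}$ with probability $p$, and then carries a random sign of mean $\beta\sigma_j$. All other data carry no information on $\sigma$. Assume $np\beta^2\le1/4$.*

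*Let $A$ be an event of probability at least $1/2$ that is determined by the cells. Suppose that on $A$, for any $\sigma,\sigma'$ of positive likelihood, some $Q\in\mathcal Q$ satisfies*

$$|R_\sigma(Q)-R_{\sigma'}(Q)|\ge\tau p\beta\,\#\{j:\sigma_j\ne\sigma'_j\}.$$

*Then every $T$ satisfies $\max_\sigma\mathrm E_\sigma\sup_{Q\in\mathcal Q}|T(Q)-R_\sigma(Q)|\ge\tau p\beta J/16$.*

*Proof* Draw $\sigma$ uniformly. Given the data, its coordinates are independent. Let $w_j$ be the smaller of the two posterior probabilities of $\sigma_j$.

Couple two posterior draws $\sigma,\sigma'$ independently across coordinates. The pair $(\sigma_j,\sigma'_j)$ equals each of $(+,-)$ and $(-,+)$ with probability $w_j$. Otherwise both entries take the likelier sign. By the triangle inequality, on $A$ the posterior expected error of $T$ is at least $\tau p\beta\sum_jw_j$.

Let $n_j$ be the number of observations in cell $j$. The two possible laws of their signs have Hellinger affinity $(1-\beta^2)^{n_j/2}$. The overlap of two laws is at least half their squared affinity, so

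$$\mathrm E[w_j\mid\text{cells}]\ge\tfrac14(1-\beta^2)^{n_j}.$$

Finally, $\mathrm E(1-\beta^2)^{n_j}=(1-p\beta^2)^n\ge3/4$. Hence $\mathrm E[w_j\mathbf 1_A]\ge\frac14(\frac34-\frac12)=\frac1{16}$. ∎

### Proof of Theorem 3

*Upper bounds.* For (a), inequality (3) lets us apply (5) with $\bar v=\min\{1,\pi+5\varepsilon+14K/(\gamma^2m)\}$. Since $K\ge1$ and $K/m\le\bar v$, the result is $O(\sqrt{\bar vK/m})$. For (b), inequality (2) with $\delta=1$ lets us apply (5) with a deterministic $\bar v=e+o(1)$.

*A basic model.* Let $\mathcal X=\{0,1,\dots,J\}$. Each point $j\ge1$ has mass $p$. The point $0$ has the remaining mass and the label $+1$. Let $P$ be uniform on the sign functions with $f(0)=1$.

For $\mu\in[-1,1]^J$, let $Q_\mu$ make the values $f(j)$ independent with means $\mu_j$. Then

$$\mathrm{KL}(Q_\mu\Vert P)=\sum_j\sum_{k\ge1}\frac{\mu_j^{2k}}{2k(2k-1)}.$$

This lies between $|\mu|^2/2$ and $|\mu|^2$, and is at most $\sum_j(\mu_j^2/2+\mu_j^4)$. If $\mathrm E[y\mid x=j]=\vartheta_j$, then

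$$R_D(Q_\mu)=\frac{Jp}2-\frac p2\langle\vartheta,\mu\rangle.\tag{10}$$

For $\vartheta=\beta\sigma$, the posterior $Q_{\tau\sigma}$ therefore gives the separation required in Lemma 3, provided it lies in $\mathcal Q$.

*Lower bound in (a).* We apply Lemma 3 three times.

First, use the basic model with

$$n=m,\qquad\beta=1,\qquad p=\frac1{4m},\qquad\tau=\max\{\gamma,\sqrt{K/m}\},\qquad J=\lfloor K/\tau^2\rfloor\in[1,m].$$

If $\sigma$ has positive likelihood, then $Q_{\tau\sigma}$ has margin at least $\gamma$ on every labeled example. Its divergence is at most $K$, so it lies in $\mathcal Q$. Taking $A$ to be the sure event gives

$$\mathfrak M\ge\frac1{128}\min\Big\{\frac K{\gamma m},\sqrt{\frac Km}\Big\}.\tag{11}$$

Second, suppose $\varepsilon\ge K/m$. Use the basic model with

$$n=m,\qquad\tau=1,\qquad J=\lfloor K\rfloor,\qquad p=\frac\varepsilon{2J},\qquad\beta^2=\frac J{2\varepsilon m}.$$

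Let $A$ be the event that at most $\varepsilon m$ labeled inputs differ from $0$. By Markov's inequality it has probability at least $1/2$. On $A$, every $Q_\sigma$ lies in $\mathcal Q$. Thus $\mathfrak M\ge\sqrt{\varepsilon K/m}/64$. If $\varepsilon<K/m$, a bound of this order already follows from (11).

Third, let $J=\lfloor K\rfloor$, $\mathcal X=\{1,\dots,J\}\times\{\pm1\}$ and $y\equiv1$. An input $(j,z)$ has $j$ uniform and $\mathrm E[z\mid j]=\beta\sigma_j$, where $\beta^2=J/(4N)$.

For $\nu\in\{\pm1\}^J$, let $Q^\nu$ put mass $3/4$ on the constant classifier $+1$ and mass $1/4$ on $(j,z)\mapsto\nu_jz$. Let $P$ be the average of the $Q^\nu$. Each $Q^\nu$ has divergence at most $J\ln2$ and margin at least $1/2$ everywhere. Its risk is $\frac18-\frac\beta{8J}\langle\nu,\sigma\rangle$. Lemma 3 with $n=N$, $p=1/J$ and $\tau=1/4$ gives $\mathfrak M\ge\sqrt{J/N}/128$.

The rate in (a) is at most

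$$\sqrt{K/N}+\sqrt{\varepsilon K/m}+\min\big\{K/(\gamma m),\sqrt{K/m}\big\}.$$

The three bounds therefore prove (a).

*Lower bound in (b).* We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). Consider an i.i.d. model that is differentiable in quadratic mean at $0$, with nonsingular information $\mathcal I$. Let $\psi$ be a differentiable vector target, and let $\ell\ge0$ have convex symmetric sublevel sets. Then every estimator sequence satisfies

$$\sup_{U\text{ finite}}\ \liminf_m\ \max_{u\in U}\ \mathrm E_{u/\sqrt m}\,\ell\big(\sqrt m(T_m-\psi(u/\sqrt m))\big)\ge\int\ell\,d\mathcal N(0,\dot\psi\,\mathcal I^{-1}\dot\psi^{\top}).$$

Fix $0<\alpha<4e$, and take $J$ so large that $\frac\alpha4(1+2K/J)<e$. Use the basic model with $p=\alpha/J$ and parameter $\vartheta$. Its information at $0$ is $p$ times the identity. The unlabeled sample is independent randomization. It can be generated from an extra uniform coordinate of the observations, which leaves the information unchanged.

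Let $B=\{\mu:\mathrm{KL}(Q_\mu\Vert P)\le K\}$. At $\vartheta=0$, every $\mu\in B$ satisfies

$$e_D(Q_\mu)=\frac\alpha4\Big(1+\frac{|\mu|^2}J\Big)<e.$$

So, for finite $B_0\subset B$ and $\vartheta=u/\sqrt m$, all $Q_\mu$ with $\mu\in B_0$ lie in $\mathcal Q$ with probability tending to one.

Apply the theorem to the risks (10) for $\mu\in B_0$, with the bounded loss $\min\{\Vert\cdot\Vert_\infty,L\}$. Let $L\to\infty$, and let $B_0$ increase to a dense subset of $B$. For a standard Gaussian vector $G$ in $\mathbb R^J$, we obtain

$$\liminf\sqrt m\,\mathfrak M\ge\tfrac12\sqrt{\alpha/J}\ \mathrm E\sup_{\mu\in B}|\langle G,\mu\rangle|.$$

Fix $0<K'<K$ and take $\mu=\sqrt{2K'/J}\,G$. As $J\to\infty$, we have $|\mu|^2/2\to K'$ and $\sum_j\mu_j^4\to0$ in probability. Hence $\mu\in B$ with probability tending to one, and

$$\tfrac12\sqrt{\alpha/J}\,\langle G,\mu\rangle\to\sqrt{\alpha K'/2}$$

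in probability. Apply Fatou's lemma, and then let $\alpha\uparrow4e$ and $K'\uparrow K$.

*Proof of (c).* Let $y\equiv1$ and $0<\alpha<9e/4$. The input consists of independent bits $A_k$ of mean $\alpha$ and $B_{krj}$ of mean $2/3$, for $k\le J_1$, $r\le L$ and $j\le J_2$. Classifier $(k,r,j)$ errs exactly when $A_kB_{krj}=1$. The prior is uniform.

Consider the $J_1J_2^L$ posteriors that are uniform on a set $\{(k,r,j_r):r\le L\}$. Each has divergence $\ln(J_1J_2)$ and joint error $e_D=\alpha(\frac49+\frac2{9L})$, which is below $e$ for large $L$. If $\ln(J_1J_2)\le K$, all of them lie in $\mathcal Q$ with probability tending to one. With $\bar B=\frac1L\sum_rB_{krj_r}$,

$$W_Q^2=\frac49A_k+\frac4{3L}\sum_rA_k\Big(B_{krj_r}-\frac23\Big)+A_k\Big(\bar B-\frac23\Big)^2.\tag{12}$$

Because $N/m\to\infty$, we have $\sqrt m(d_D-d_S)\to0$ in probability. By the central limit theorem, the scaled errors $\sqrt m(R_D-e_S-d_S/2)$ converge jointly to $\mathbb G(W_Q^2)$. Here $\mathbb G$ is the centered Gaussian linear functional with covariance $\mathrm{Cov}_D$.

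The last term of (12) has variance $O(L^{-2})$. Its Gaussian image therefore has expected maximal absolute value $O\big(L^{-1}\sqrt{\ln(2J_1)+L\ln J_2}\big)$ over our posteriors. This vanishes as $L\to\infty$.

The variables $A_k$ and $A_k(B_{krj}-2/3)$ are pairwise uncorrelated, with variances $\alpha(1-\alpha)$ and $2\alpha/9$. Their Gaussian images are thus independent. Choose $k$ to maximize the image of the first term of (12), and then each $j_r$ to maximize that of the second. The expected value obtained is

$$c_1\Gamma(J_1)+c_2\Gamma(J_2),\qquad c_1^2=\tfrac{16}{81}\alpha(1-\alpha),\qquad c_2^2=\tfrac{32}{81}\alpha,$$

where $\Gamma(J)\sim\sqrt{2\ln J}$ is the expected maximum of $J$ independent standard Gaussians.

Take $J_i=\lfloor\exp(Kc_i^2/(c_1^2+c_2^2))\rfloor$. The value is then $(1-o_K(1))\sqrt{2K(c_1^2+c_2^2)}$. As $\alpha\uparrow9e/4$, we have $c_1^2+c_2^2\to\frac43e-e^2$. Fatou's lemma, with $\alpha$ close to $9e/4$ and $L$ large, completes the proof. ∎

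### Proof of Proposition 2

By the definitions,

$$R_D(Q,q)-\hat R(Q,q)=R_D(Q,q_0)-\hat R(Q)+\tfrac12\mathrm E_D\big[(y-\bar g)(M_{Q,q_0}-M_{Q,q})\big].$$

Theorem 1 bounds the first difference. Pinsker's inequality gives $\mathrm E_x(M_{Q,q_0}-M_{Q,q})^2\le2\rho(q)$. By the Cauchy–Schwarz and Jensen inequalities, the last term is at most $\sqrt{2\rho(q)V_D}$ in absolute value, where

$$V_D=\frac1m\sum_i\mathrm E_{i-1}u_i^2,\qquad u_i=\frac{|y_i-g_i(x_i)|}2.$$

Since $\exp(-t)\le1-t/2$ on $[0,1]$, we have $\mathrm E\exp(m(V_D/2-V))\le1$. So $V_D\le2V+2\ln(1/\delta)/m$ with probability at least $1-\delta$. This proves the upper bound.

For the converse, take the distributions of the basic model with $J=4m$, $p=\varepsilon/J$ and $\vartheta=\sigma$. Use the single classifier $f(x,h)=h\in\{\pm1\}$. All kernels set $h=1$ at $x=0$. At $x=j$, the kernel $q_0$ has mean zero and $q_\sigma$ has mean $\tau\sigma_j$, where $\tau=\sqrt{r/\varepsilon}$.

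Then $\rho(q_\sigma)\le\varepsilon\tau^2=r$, and the risks are given by (10). Lemma 3 with $n=m$ and $\beta=1$, applied to kernels in place of posteriors, gives the lower bound $\tau\varepsilon/16=\sqrt{r\varepsilon}/16$. The forecaster $g_i(x)=\mathbf 1\{x=0\}$ has $\mathrm EV=\varepsilon/4$. ∎
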